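# Semidefinite Tests for Copositive Tensors: Simplicial Partition Gains Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial partition algorithm of Chen, Huang and Qi tests a tensor on each simplex against a convex subcone $\mathbb M$ of the copositive cone. If $\mathbb M$ contains the nonnegative tensors, every strictly copositive tensor passes on all sufficiently fine partitions. We ask when a semidefinite representable $\mathbb M$ allows the word "strictly" to be deleted. We prove that this is possible in dimension $n$ exactly when the copositive cone of the same order in dimension $n-1$ is semidefinite representable. We also complete the classification of the latter cones, by showing that copositive ternary cubics have no semidefinite representation. The answer is therefore $n\le3$ for every order $m\ge3$, and $n\le5$ for matrices. In dimension three, a sum-of-squares cone of degree $8m$ makes the algorithm terminate on every copositive input. For $n\ge4$ and $m\ge78$, every semidefinite representable subcone fails on some rational copositive tensor, however the simplices are chosen.

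**Keywords:** Copositive tensor; Simplicial partition; Spectrahedral shadow; Sum of squares; Finite termination

**AMS Subject Classification:** 15A69, 14P10, 90C22.

## 1 Introduction

Copositive tensors describe stable scalar potentials, bounds for coclique numbers of hypergraphs, and the duals of many polynomial optimization problems. The tensors of most interest often lie on the boundary of the copositive cone, since they correspond to an optimal bound or a threshold of stability.

Simplicial partition methods for matrices were developed in [5, 20] and extended to tensors by Chen, Huang and Qi [6, 7]. Algorithm 2 of [7] depends on a convex cone $\mathbb M$ of copositive tensors. It discards a simplex with vertex matrix $V$ once $V^T\mathcal AV\in\mathbb M$, and it is implemented there by semidefinite programming. By [7, Theorem 3.2], a strictly copositive tensor passes this test throughout every sufficiently fine partition, provided $\mathbb M$ contains the nonnegative tensors. That paper closes by asking for better cones and for a treatment of boundary tensors.

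Several related results are known. Sloth [19] found a nonnegative polynomial that no subdivision certifies by nonnegative coefficients. Nie, Yang and Zhang [15] gave a semidefinite algorithm that decides copositivity in finitely many steps. It uses the optimality conditions of the input, so its test is not membership in a fixed convex cone. Ahmadi, Dash, Hua and Stellato [1] keep the degree of sum-of-squares certificates fixed by using different identities on different regions. Scheiderer [17] proved that every polynomial nonnegative on a triangle has a weighted sum-of-squares certificate, but with no uniform degree bound.

On the other hand, the copositive cone of order $m$ and dimension $n$ usually has no semidefinite representation. This follows from Scheiderer [18] for $n\ge3$, $m\ge6$ and for $n\ge4$, $m\ge4$. It follows from Bodirsky, Kummer and Thom [4] for $n\ge5$. As far as we know, the cases $(m,n)=(3,3),(4,3),(5,3),(3,4)$ have remained open.

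A cone used with partitions need not be the whole copositive cone. This suggests the following question: *can one semidefinite representable cone accept every copositive tensor on all sufficiently fine partitions?*

In this paper we answer the question for all $m$ and $n$, and we settle the four cases above. One semidefinite representable cone suffices in exactly the following dimensions.

| | without partition | with fine partitions |
|---|---|---|
| $m=2$ | $n\le4$ (known [4, 10]) | $n\le5$ |
| $m\ge3$ | $n\le2$ | $n\le3$ |

Section 2 gives the definitions. Section 3 proves the first column of the table, and Section 4 proves the second. Section 5 treats termination of the algorithm, including the case where the simplices may be tailored to the input. Section 6 lists the remaining questions.

Throughout, $m\ge2$. The unit vectors of $\mathbb R^n$ are $\mathbf e_1,\dots,\mathbf e_n$, and $\ell(\mathbf x)=x_1+\dots+x_n$. We write $\Pi$ for the hyperplane $\ell=1$ and $S_0=\Pi\cap\mathbb R^n_+$ for the standard simplex. SOS means a sum of squares of real polynomials. Standard facts on semialgebraic sets can be found in [2].

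## 2 Preliminaries

We identify a symmetric tensor $\mathcal A$ of order $m$ and dimension $n$ with the form $f(\mathbf x)=\mathcal A\mathbf x^m$. Thus $\mathbb{COP}_{m,n}$ is the cone of forms of degree $m$ that are nonnegative on $S_0$.

A *simplex* always means an $(n-1)$-dimensional simplex $S\subseteq S_0$. Its vertices are the columns of a matrix $V_S$, and the tensor $V_S^T\mathcal AV_S$ corresponds to $f\circ V_S$. A *simplicial partition* is a finite family of simplices with disjoint interiors and union $S_0$.

**Definition 2.1.** A convex cone is *semidefinite representable* (SDR), or a spectrahedral shadow, if it is a linear image of the set of positive semidefinite matrices in some affine space of symmetric matrices.

SDR cones are semialgebraic. The class is closed under linear images, linear preimages, finite sums and duality [14].

**Definition 2.2.** Let $\mathbb M\subseteq\mathbb{COP}_{m,n}$ be a convex cone.

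1. $\mathbb M$ *accepts* $f$ on $S$ if $f\circ V_S\in\mathbb M$.
2. An *$\mathbb M$-certificate* for $f$ is a finite family of simplices covering $S_0$, on each of which $\mathbb M$ accepts $f$. Overlaps are allowed.
3. $\mathbb M$ is *complete* if for each $f\in\mathbb{COP}_{m,n}$ there is $\varepsilon>0$ such that every simplicial partition with all diameters below $\varepsilon$ is an $\mathbb M$-certificate for $f$.

Any simplex of diameter below $\varepsilon$ belongs to such a partition, since the rest of $S_0$ can be triangulated finely. So completeness says that each copositive form is accepted on all sufficiently small simplices.

The sum of the images of $\mathbb M$ under permutations of the variables is a larger subcone of $\mathbb{COP}_{m,n}$, and it is SDR if $\mathbb M$ is. In negative results we may therefore assume that $\mathbb M$ is permutation invariant. The order of the vertices then plays no role.

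Our positive results use the tensor version of Parrilo's cones [16]. Let $\mathbb K^r_{m,n}$ consist of the forms $f$ of degree $m$ for which $\ell^rf$ is a sum of terms $\mathbf x^\alpha g^2$, where $g$ is a form and $|\alpha|+2\deg g=m+r$. This is an SDR subcone of $\mathbb{COP}_{m,n}$ containing the nonnegative tensors.

**Lemma 2.1.** *Let $f$ be a form of degree $m$. Suppose that on $\Pi$ it is a sum of terms $a_1\cdots a_j\,g^2$, where the $a_i$ are affine functions nonnegative on $S$, $g$ is a polynomial, and $j+2\deg g\le m+r$. Then $\mathbb K^r_{m,n}$ accepts $f$ on $S$.*

*Proof.* The matrix $V_S$ preserves $\Pi$. On $\Pi$, each $a_i\circ V_S$ is a linear form whose coefficients are the values of $a_i$ at the vertices of $S$, and these are nonnegative. Homogenize every term to degree $m+r$ using $\ell$, and expand the linear factors. ∎

## 3 Semidefinite representability of the copositive cone

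In this section we show that $\mathbb{COP}_{3,3}$ is not SDR. We need two known results.

**Lemma 3.1** ([4, Theorem 3.15]). *Let $T\subset\mathbb Z^n_{\ge0}$ be finite. The cone of polynomials with support in $T$ that are nonnegative on $\mathbb R^n$ is SDR if and only if there is $d\ge1$ such that $p(x_1^d,\dots,x_n^d)$ is SOS for every $p$ in the cone.*

**Lemma 3.2** ([10], [4]). *If $n\le4$, every copositive $n\times n$ matrix is the sum of a positive semidefinite matrix and a nonnegative matrix. If $n\ge5$, then $\mathbb{COP}_{2,n}$ is not SDR.*

A *fractional form* in $x,y,z$ is a real linear combination of monomials with nonnegative rational exponents and a common total degree. It has a unique expression
$$G=\sum_{\theta\in[0,1)^3}x^{\theta_1}y^{\theta_2}z^{\theta_3}\,p_\theta,\tag{3.1}$$
in which the $p_\theta$ are ordinary forms. Put
$$q=z-x-y,\qquad L=\{(s,1-s,1):0<s<1\}.$$

**Lemma 3.3.** *If a fractional form vanishes on $L$, then $q$ divides every $p_\theta$ in (3.1).*

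*Proof.* We have $\sum_\theta s^{\theta_1}(1-s)^{\theta_2}p_\theta(s,1-s,1)=0$. The total degree determines $\theta_3$ from $(\theta_1,\theta_2)$, so different terms have different pairs $(\theta_1,\theta_2)$. Analytic continuation around $s=0$ and $s=1$ multiplies a term by $e^{2\pi i\theta_1}$ and $e^{2\pi i\theta_2}$, respectively. By independence of characters, every term is zero. So $p_\theta$ vanishes on the plane $q=0$. ∎

The use of a line of zeros to constrain fractional squares comes from the argument for the Horn form in [4, Example 3.4]. We apply it both to a limiting form and to a first-order perturbation of that form.

**Theorem 3.1.** *The cone $\mathbb{COP}_{3,3}$ is not SDR.*

*Proof.* For $\epsilon>0$ consider
$$f_\epsilon=zq^2-\epsilon\,xyq+\epsilon^2z^3.\tag{3.2}$$
Let $x,y,z\ge0$. If $q\le0$, all three terms are nonnegative. If $q\ge0$, then $xy\le z^2$, and so $f_\epsilon\ge z(q^2-\epsilon zq+\epsilon^2z^2)\ge0$. Hence $f_\epsilon$ is copositive.

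Assume that $\mathbb{COP}_{3,3}$ is SDR, and apply Lemma 3.1 to $T=\{2\alpha:|\alpha|=3\}$. We obtain $d$ such that every $f_\epsilon$ is a sum of squares from the space $W$ of fractional forms of degree $3/2$ with exponents in $\frac1{2d}\mathbb Z$. Diagonalizing a Gram matrix, we can write
$$f_\epsilon=\|G_\epsilon\|^2,\qquad G_\epsilon\in W^k,\quad k=\dim W.$$

As $\epsilon\to0$, the $G_\epsilon$ are bounded on $[0,1]^3$. On $L$ we have $\|G_\epsilon\|=\epsilon$. Both $W$ and the space of its restrictions to $L$ are finite-dimensional. So along a subsequence
$$G_\epsilon\to G_0\ \text{ coefficientwise},\qquad \epsilon^{-1}G_\epsilon|_L\to H|_L,$$
for some $G_0,H\in W^k$.

We have $\|G_0\|^2=zq^2$. Letting $z\to0$ shows that every monomial of $G_0$ has $z$-exponent at least $1/2$. Each component of $G_0/\sqrt z$ is therefore a fractional form of degree one that vanishes on $L$. In its expression (3.1), the $p_\theta$ with $\theta\ne0$ are constants. By Lemma 3.3 they are zero, and $p_0$ is a multiple of $q$. Thus
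$$G_0=\sqrt z\,q\,\mathbf v$$
for a constant vector $\mathbf v$.

Now differentiate $f_\epsilon=\|G_\epsilon\|^2$ with respect to $z$ at a point of $L$, and divide by $\epsilon$:
$$-xy+3\epsilon z^2=2\langle\epsilon^{-1}G_\epsilon,\ \partial_zG_\epsilon\rangle .$$
On $L$ we have $\partial_zG_0=\sqrt z\,\mathbf v$. Passing to the limit, we find that the fractional form
$$xy+2\sqrt z\,\langle H,\mathbf v\rangle$$
of degree two vanishes on $L$.

Every monomial of the second summand has positive $z$-exponent. So the part $p_0$ of this form is $xy+z\lambda$, with $\lambda$ a linear form. By Lemma 3.3, $q$ divides $xy+z\lambda$. But at $(1,-1,0)$ we have $q=0$ and $xy+z\lambda=-1$, a contradiction. ∎

**Corollary 3.1.** *The cone $\mathbb{COP}_{m,n}$ is SDR if and only if $n\le2$, or $m=2$ and $n\le4$. The same holds for its dual, the completely positive tensor cone.*

*Proof.* Lemma 3.2 covers $m=2$, and $n=1$ is trivial. A copositive binary form factors into squares, positive definite quadratics and linear forms with nonnegative coefficients. Hence $\mathbb{COP}_{m,2}=\mathbb K^0_{m,2}$.

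For $m,n\ge3$, the preimage of $\mathbb{COP}_{m,n}$ under the linear map $g\mapsto x_1^{m-3}g(x_1,x_2,x_3)$ is $\mathbb{COP}_{3,3}$, so Theorem 3.1 applies. The last assertion follows by duality. ∎

## 4 Complete cones

### 4.1 Tensors of dimension three

By Corollary 3.1, no fixed level $r$ certifies all copositive ternary forms of a given degree $m\ge3$. We now show that a fixed level does suffice on small triangles. The proof rests on the following facts, where reg denotes Castelnuovo–Mumford regularity.

**Lemma 4.1** ([3]). *A real analytic function of two variables that is nonnegative near the origin is a sum of squares of analytic germs at the origin.*

**Lemma 4.2.** *Let $I,I'$ be homogeneous ideals of $A=\mathbb R[X,Y,Z]$.*

1. *If $\operatorname{reg}I\le t$, then $I$ is generated in degrees at most $t$ and agrees with its saturation in degrees at least $t$.*
2. *If $I$ is the saturated ideal of a zero-dimensional scheme and contains coprime forms of degrees $a$ and $b$, then $\operatorname{reg}I\le a+b-1$.*
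3. *If $\dim A/I\le1$, then $\operatorname{reg}(II')\le\operatorname{reg}I+\operatorname{reg}I'$.*

Parts 1 and 2 are standard [11, Chapter 4]. For part 2, the complete intersection imposes independent conditions on forms of degree $a+b-2$, and so does each of its subschemes. Part 3 is [9, Theorem 2.5].

**Lemma 4.3.** *Let $F\in\mathbb R[X,Y]$ have degree at most $N$ and be nonnegative near the origin. Then there are $\eta>0$ and SOS polynomials $\sigma_0,\sigma_1,\sigma_2$ such that*
$$F=\sigma_0+(\eta^2-X^2)\sigma_1+(\eta^2-Y^2)\sigma_2,\tag{4.1}$$
*and each of the three terms has degree at most $4N$.*

*Proof.* A square factor of $F$ can be removed and later multiplied back without violating the bound. So we may assume that $F$ is squarefree of degree exactly $N\ge1$.

Put $s=2N-1$, $R=\mathbb R[X,Y]$, $\hat R=\mathbb R[[X,Y]]$ and $\mathfrak m=(X,Y)$. By Lemma 4.1, $F=\mathbf a^T\mathbf a$ for a vector $\mathbf a$ over $\hat R$. Let $\hat J$ be the ideal generated by its entries, and let $J=\hat J\cap R$. Let the vector $\mathbf g$ list a basis of the polynomials in $J$ of degree at most $s$. We claim:

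**(a)** The entries of $\mathbf g$ generate $\hat J$.

**(b)** Every polynomial in $\mathfrak m\hat J^2$ of degree at most $2s+1$ equals $\mathbf g^T(XM_1+YM_2)\mathbf g$ for some constant symmetric matrices $M_1,M_2$.

If $F(0)>0$, then $J=R$ and both claims are clear. Suppose $F(0)=0$, so that $N\ge2$. Let $F'$ be the derivative of $F$ in a direction on which its top-degree part does not vanish. Since $F$ is squarefree, $F$ and $F'$ are coprime. Both lie in $J$, because $F=\mathbf a^T\mathbf a$. Hence $\hat J$ contains a power of $\mathfrak m$, and consequently
$$J\hat R=\hat J,\qquad \mathfrak m\hat J^2\cap R=\mathfrak mJ^2 .$$

The homogenization $I$ of $J$ is the saturated ideal of a scheme supported at $(0:0:1)$. By Lemma 4.2, $\operatorname{reg}I\le s$, which gives (a). Applying part 3 of that lemma twice shows that $(X,Y)I^2$ has regularity at most $2s+1$.

Take a polynomial as in (b) and homogenize it to degree $2s+1$. A high power of each of $X,Y,Z$ multiplies it into $(X,Y)I^2$. It therefore lies in the saturation of this ideal, and hence in the ideal itself. The part of that ideal in degree $2s+1$ is $XI_sI_s+YI_sI_s$, where $I_s$ is the part of $I$ in degree $s$. Setting $Z=1$ proves (b).

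By (a), there are matrices $C,E$ over $\hat R$ with $\mathbf a=C\mathbf g$ and $\mathbf g=E\mathbf a$. For every real $c$,
$$F=\mathbf g^TM\mathbf g,\qquad M=c\,\mathrm{Id}+C^T(\mathrm{Id}-cE^TE)C .$$
For small $c>0$, the constant term $M_0$ of $M$ is positive definite. Applying (b) to $F-\mathbf g^TM_0\mathbf g$ gives
$$F=\mathbf g^T(M_0+XM_1+YM_2)\mathbf g .$$
The middle matrix equals
$$\sum_\pm(\eta\pm X)\Big(\frac{M_0}{4\eta}\pm\frac{M_1}2\Big)+\sum_\pm(\eta\pm Y)\Big(\frac{M_0}{4\eta}\pm\frac{M_2}2\Big).$$
For small $\eta>0$, the four constant matrices here are positive definite. Finally, use $2\eta(\eta\pm X)=(\eta\pm X)^2+(\eta^2-X^2)$ and the same identity for $Y$. This gives (4.1), with degrees at most $2s+2=4N$. ∎

**Theorem 4.1.** *For every $m$, the cone $\mathbb K^{7m}_{m,3}$ is complete.*

*Proof.* Let $f\in\mathbb{COP}_{m,3}$ and $\mathbf p\in S_0$, say with $p_3>0$. Use $y_i=x_i-p_i$, $i=1,2$, as coordinates on $\Pi$. Near $\mathbf p$, the triangle is defined by $y_i\ge0$ for those $i$ with $p_i=0$.

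Substitute $y_1=X^2$ if $p_1=0$, and $y_1=X$ otherwise. Treat $y_2$ and $Y$ in the same way. Then $f$ becomes a polynomial of degree at most $2m$ that is nonnegative near the origin. It has a representation (4.1) of degree at most $8m$.

If $y_1=X^2$, average this representation over $X\mapsto-X$. A square $(g_0+Xg_1)^2$, with $g_0,g_1$ even in $X$, becomes $g_0^2+y_1g_1^2$, and the weight $\eta^2-X^2$ becomes $\eta^2-y_1$. If instead $y_1=X$, factor the weight as $(\eta-y_1)(\eta+y_1)$. Do the same for $Y$.

We obtain an expression for $f$ as in Lemma 2.1, of degree at most $8m$. All its affine factors are nonnegative on some relatively open neighborhood $U_{\mathbf p}$ of $\mathbf p$ in $S_0$. So $\mathbb K^{7m}_{m,3}$ accepts $f$ on every simplex in $U_{\mathbf p}$. Take $\varepsilon$ to be a Lebesgue number of the cover $\{U_{\mathbf p}\}$. ∎

### 4.2 Matrices and the classification

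**Proposition 4.1.** *The cone $\mathbb K^0_{2,n}$ is complete for $n\le5$.*

*Proof.* As above, it suffices to treat simplices near a point $\mathbf p\in S_0$, say with $p_n>0$. If $f(\mathbf p)>0$, then $f\circ V_S$ has positive coefficients by continuity.

Otherwise put $y_i=x_i-p_i$ for $i<n$, and write $f=\sum c_iy_i+Q(\mathbf y)$ on $\Pi$, with $Q$ a quadratic form. Since $\mathbf p$ is a minimizer, all $c_i\ge0$, and $c_i=0$ whenever $p_i>0$. Hence
$$f=\sum_{c_i>0}y_i\,a_i(\mathbf y)+Q_0,$$
where each $a_i$ is affine with $a_i(0)>0$, and the quadratic form $Q_0$ involves only the variables with $c_i=0$.

The form $Q_0$ is nonnegative on a cone $\mathbb R^j\times\mathbb R_+^k$ with $k\le4$. Completing squares in the free variables leaves a copositive form in the $k$ constrained variables, and Lemma 3.2 applies to it. Thus $f$ is a sum of squares of affine functions and of products of two affine functions that are nonnegative on $S_0$ near $\mathbf p$. Now use Lemma 2.1. ∎

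**Theorem 4.2.** *For $m,n\ge2$, the following are equivalent.*

1. *$\mathbb{COP}_{m,n}$ has a complete SDR subcone.*
2. *$\mathbb{COP}_{m,n-1}$ is SDR.*
3. *Either $n\le3$, or $m=2$ and $n\le5$.*

*Proof.* Let $\mathbb M$ be a complete SDR cone. Regard $g\in\mathbb{COP}_{m,n-1}$ as a form in $n$ variables. Let $S$ have the vertices $\epsilon\mathbf e_i+(1-\epsilon)\mathbf e_n$, $i=1,\dots,n$. Then $g\circ V_S=\epsilon^mg$, and completeness gives $g\in\mathbb M$. So $\mathbb{COP}_{m,n-1}$ is the intersection of $\mathbb M$ with the space of forms not involving $x_n$. Thus 1 implies 2.

Corollary 3.1 shows that 2 implies 3. Finally, 3 implies 1 by Theorem 4.1 and Proposition 4.1, together with the choice $\mathbb M=\mathbb{COP}_{m,2}$ when $n=2$. ∎

## 5 Termination of the algorithm

Algorithm 2 of [7] starts from $S_0$ and processes one simplex at a time. It reports "not copositive" if $f$ is negative at a vertex. Otherwise it discards the simplex if $\mathbb M$ accepts $f$ there, and bisects a longest edge if not. It reports "copositive" when no simplex remains. We assume that membership in $\mathbb M$ is decided exactly.

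### 5.1 Dimension three

**Corollary 5.1.** *With $n=3$ and $\mathbb M=\mathbb K^{7m}_{m,3}$, the algorithm terminates on every copositive input. If simplices are processed in breadth-first order, it terminates on every input.*

*Proof.* Under longest-edge bisection, the diameters tend to zero uniformly with the depth [13]. So the first assertion follows from Theorem 4.1. If $f(\mathbf p)<0$, no simplex containing $\mathbf p$ is accepted, and at a sufficient depth $f$ is negative at all vertices of such a simplex. ∎

This covers the Motzkin, Robinson and Choi–Lam tensors, which are tested in [7] only after a positive perturbation. It also covers the coupling tensor of the $\mathbb Z_3$ dark matter potential in [7, Section 7], for each value of the orbit parameter and including the boundary of the stability region.

### 5.2 Higher dimensions

An incomplete cone might still provide a certificate for every copositive tensor on suitably chosen simplices. We now exclude this in high order. The next lemma is Scheiderer's criterion [18], in a semialgebraic form like that used by Fawzi [12].

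**Lemma 5.1.** *Let $\mathbb M\subseteq\mathbb{COP}_{m,n}$ be SDR. There are finitely many semialgebraic functions $u_i:S_0\to\mathbb R$ such that every $f\in\mathbb M$ is, on $S_0$, a sum of squares of linear combinations of the $u_i$.*

*Proof.* Write $\mathbb M=\{\pi(A):A\in\mathcal L,\ A\succeq0\}$, with $\pi$ linear and $\mathcal L$ affine. After restricting to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. For $\mathbf x\in S_0$, strong duality gives $B(\mathbf x)\succeq0$ and $\beta(\mathbf x)\ge0$ with
$$\pi(A)(\mathbf x)=\langle A,B(\mathbf x)\rangle+\beta(\mathbf x)\qquad\text{for all }A\in\mathcal L .$$
Choose $B$ and $\beta$ semialgebraically. For $A\succeq0$, the right side is $\|A^{1/2}B(\mathbf x)^{1/2}\|_F^2+\beta(\mathbf x)$. Take the entries of $B^{1/2}$ together with $\sqrt\beta$. ∎

**Lemma 5.2.** *Let $\mathbb M\subseteq\mathbb{COP}_{m,n}$ be SDR. There is a nonzero polynomial function $P$ on $\Pi$ with the following property. Let $f\in\mathbb M$, let $h\in\mathbb R[\zeta_1,\dots,\zeta_k]$, and let $a,b\ge0$ be integers. Suppose that, for a sequence $\tau\downarrow0$, there are affine maps $\Phi_\tau:\mathbb R^k\to\Pi$ such that*

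1. *$\Phi_\tau(0)\in S_0$ and $f\circ\Phi_\tau=\tau^ah$;*
2. *on the complex polydiscs $D_\tau=\{\max_j|\zeta_j|<\tau^{-1/2}\}$, the $\Phi_\tau$ are uniformly bounded and $|P\circ\Phi_\tau|\ge\tau^b$.*

*Then $h$ is SOS.*

*Proof.* Each $u_i$ of Lemma 5.1 satisfies $Q_i(\mathbf x,u_i(\mathbf x))=0$ for a nonzero squarefree polynomial $Q_i(\mathbf x,w)$ on $\Pi\times\mathbb R$. Let $P$ be the product of:

- the monomial $x_1\cdots x_n$;
- the leading coefficients and discriminants of the $Q_i$ with respect to $w$;
- a nonzero polynomial vanishing at all discontinuities of the $u_i$.

Since $P\circ\Phi_\tau$ has no zero on the simply connected set $D_\tau$, the roots of $Q_i(\Phi_\tau(\zeta),\cdot)$ are holomorphic and pairwise distinct there. On bounded sets the roots are $O(1/|P|)$, so here they are $O(\tau^{-b})$.

The real points of $D_\tau$ form a connected set. Its image under $\Phi_\tau$ meets $S_0$ and avoids the coordinate hyperplanes, so it lies in $S_0$. On this set $u_i\circ\Phi_\tau$ is continuous, and hence coincides with one of the holomorphic roots.

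By Lemma 5.1, we can now write $h=\sum_{i=1}^NG_{i,\tau}^2$ on $[-1,1]^k$, with $N$ fixed. Each $G_{i,\tau}$ is real on this cube, holomorphic on $D_\tau$, and $O(\tau^{-a/2-b})$ there. By Cauchy's estimates, its Taylor coefficients of degree $j$ are $O(\tau^{j/2-a/2-b})$, uniformly in $j$. The terms of degree greater than $a+2b$ therefore contribute $O(\tau^{1/2})$ on the cube.

The remaining Taylor polynomials have bounded degree. They are bounded on the cube, because $G_{i,\tau}^2\le h$ there. Along a subsequence they converge to polynomials whose squares sum to $h$. ∎

**Remark 5.1.** Counterexamples pass to higher dimensions. Let $k\le n$, and let $\mathbb M'$ be the SDR cone obtained from a permutation invariant SDR cone $\mathbb M$ by setting $x_{k+1}=\dots=x_n=0$. Each simplex meets $\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_k\}$ in one of its own faces. In a finite cover, the intersections of dimension $k-1$ already cover this set. So an $\mathbb M$-certificate for a form in $x_1,\dots,x_k$ yields an $\mathbb M'$-certificate in dimension $k$, with no new vertices.

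The first consequence is a direct adaptation of Scheiderer's argument.

**Theorem 5.1.** *Suppose that $m\ge6$ and $n\ge4$, or that $m\ge4$ and $n\ge5$. For every SDR cone $\mathbb M\subseteq\mathbb{COP}_{m,n}$, some real copositive tensor has no $\mathbb M$-certificate with rational vertices. In particular, the algorithm does not terminate on it.*

*Proof.* By Remark 5.1, take $n=4$ in the first case and $n=5$ in the second. Let $h$ be a nonnegative form in $n-1$ variables that is not SOS, of degree $6$ or $4$ respectively [8].

There are only countably many rational simplices. So we can choose $\mathbf p\in S_0$ with $P(V_S^{-1}\mathbf p)\ne0$ for all of them. Let $f$ be the form of degree $m$ that equals $h(x_1-p_1,\dots,x_{n-1}-p_{n-1})$ on $\Pi$.

Suppose that $\mathbb M$ accepts $f$ on a rational simplex $S$ containing $\mathbf p$. Apply Lemma 5.2 to $f\circ V_S$, with $a=\deg h$, $b=1$ and
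$$\Phi_\tau(\zeta)=V_S^{-1}\big(\mathbf p+\tau(\zeta_1,\dots,\zeta_{n-1},-\textstyle\sum_j\zeta_j)\big).$$
It shows that $h$ is SOS, a contradiction. ∎

This argument fails when the simplices may depend on $f$, since $\mathbf p$ can then be made a vertex. To overcome this, we place the obstruction along an arc that has more free parameters than a simplex can match.

**Theorem 5.2.** *Let $n\ge4$ and $m\ge78$. For every SDR cone $\mathbb M\subseteq\mathbb{COP}_{m,n}$, there is a copositive tensor with rational entries that has no $\mathbb M$-certificate.*

*Proof.* By Remark 5.1, take $n=4$. Describe points of $\Pi$ by the coordinates $(x,y,z)=(x_1-\frac14,x_2-\frac14,x_3-\frac14)$. Let
$$M(t,v,w)=t^6+v^4w^2+v^2w^4-3t^2v^2w^2$$
be the Motzkin form. It is nonnegative, and $M(1,v,w)$ is not SOS [8].

For $\mathbf c=(\phi_0,\psi_0,\dots,\phi_{12},\psi_{12})\in\mathbb R^{26}$ with $|\phi_0|,|\psi_0|<\frac18$, put
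$$\phi(t)=\sum_{i=0}^{12}\phi_it^i,\qquad\psi(t)=\sum_{i=0}^{12}\psi_it^i,\qquad\gamma(t)=(t,\phi(t),\psi(t)).$$
Then $\gamma(0)$ is an interior point of $S_0$. Let $f_{\mathbf c}$ be the form of degree $m$ whose restriction to $\Pi$ is
$$M\big(x^{13},\ y-\phi(x),\ z-\psi(x)\big).$$
This polynomial is nonnegative and has degree at most $78$, so $f_{\mathbf c}$ exists and is copositive.

Let $\mathcal B$ be the set of those $\mathbf c$ for which $\mathbb M$ accepts $f_{\mathbf c}$ on some simplex containing $\gamma(\tau)$ for arbitrarily small $\tau>0$. By the Tarski–Seidenberg theorem, $\mathcal B$ is semialgebraic. Since certificates are finite, $\mathbf c\in\mathcal B$ whenever $f_{\mathbf c}$ has one.

Let $K$ be the countable field generated by the coefficients of the polynomial $P$ from Lemma 5.2. We claim that no point of $\mathcal B$ has algebraically independent coordinates over $K$.

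Suppose that $\mathbf c$ is such a point, with simplex $S$. The columns of $V_S$ sum to one, so its entries generate an extension $K'$ of $K$ of transcendence degree at most $12$. The coordinates of $\mathbf c$ therefore have transcendence degree at least $14$ over $K'$. They form only $13$ pairs. Hence, for some $j\le12$, the pair $(\phi_j,\psi_j)$ is algebraically independent over
$$K''=K'(\phi_i,\psi_i:i<j).$$

The polynomial $\tilde P=P\circ V_S^{-1}$ is nonzero and has coefficients in $K'$. Extracting the lowest power of $t$, write
$$\tilde P\Big(t,\ \sum_{i<j}\phi_it^i+vt^j,\ \sum_{i<j}\psi_it^i+wt^j\Big)=t^e\big(P_0(v,w)+tP_1(t,v,w)\big),\tag{5.1}$$
where $0\ne P_0\in K''[v,w]$. By the choice of $j$, we have $P_0(\phi_j,\psi_j)\ne0$.

Along a sequence $\tau\downarrow0$ with $\gamma(\tau)\in S$, define
$$\Phi_\tau(\zeta_1,\zeta_2)=V_S^{-1}\big(\tau,\ \phi(\tau)+\tau^{13}\zeta_1,\ \psi(\tau)+\tau^{13}\zeta_2\big).$$
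For $\zeta\in D_\tau$, the corresponding values in (5.1) are $t=\tau$ and $(v,w)=(\phi_j,\psi_j)+O(\tau^{1/2})$. So $|P\circ\Phi_\tau|\ge\tau^{e+1}$ on $D_\tau$ for small $\tau$. Moreover,
$$(f_{\mathbf c}\circ V_S)\circ\Phi_\tau=\tau^{78}M(1,\zeta_1,\zeta_2).$$
By Lemma 5.2, $M(1,\zeta_1,\zeta_2)$ is SOS. This contradiction proves the claim.

Points with algebraically independent coordinates over $K$ are dense. So $\mathcal B$ has empty interior and, being semialgebraic, is nowhere dense. Any admissible rational $\mathbf c$ outside $\mathcal B$ gives the required tensor. ∎

## 6 Conclusions

We have determined all orders and dimensions in which the copositive cone is semidefinite representable, and all those in which it has a complete semidefinite representable subcone. In every order the two thresholds differ by exactly one dimension. The results concern exact tests, and we have neither optimized the level $7m$ nor tested it numerically.

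Existence of some certificate is a weaker requirement than completeness, and for it our results leave a gap in low orders. Two questions remain.

**1.** What is the least order that can replace $78$ in Theorem 5.2?

**2.** In the cases covered by neither the positive part of Theorem 4.2 nor Theorem 5.1, can an SDR cone make longest-edge bisection terminate on every copositive input?
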